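# Polynomial-Time Stationarity Tests and Hall-Type Constraint Qualifications for Mathematical Programs with Switching and Equality Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** A feasible point of a mathematical program with switching constraints (MPSC) is Bouligand (B-) stationary if it is a Karush-Kuhn-Tucker point of each of exponentially many branches. We ask when this can be expressed by one multiplier and checked without enumerating the branches. Rado's theorem on independent transversals singles out a set of biactive indices, which we call the core. Suppose that no inequality constraint is active and that there is no nonzero abnormal multiplier. We show that B-stationarity is then equivalent to the existence of a multiplier that vanishes at all biactive indices outside the core. This gives an exact formula for the regular normal cone and a polynomial-time test. The problem becomes coNP-hard if one inequality is active, or if the condition on abnormal multipliers is replaced by linearity of the constraints. We then determine the weakest constraint qualifications that depend only on the values and gradients of the constraints at the point. For Mordukhovich stationarity we do so for every MPSC. The resulting condition is decidable in polynomial time with at most one active inequality and is NP-complete with two. For B-stationarity and strong stationarity we do so when no inequality is active. For strong stationarity the answer is then, apart from a trivial case, a Hall-type rank inequality that can be checked in polynomial time.

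**Keywords** Mathematical program with switching constraints · Constraint qualification · Stationarity · Independent transversal

**Mathematics Subject Classification (2020)** 90C30 · 90C46 · 90C60 · 05B35

## 1 Introduction

A mathematical program with switching constraints (MPSC) contains constraints of the form $G_t(x)H_t(x)=0$. Such programs come from discretized switching control and from either-or constraints. Mehlitz (2020) introduced weak (W-), Mordukhovich (M-) and strong (S-) stationarity for them. He proved that local minimizers are S-stationary under a tailored linear independence constraint qualification (MPSC LICQ). Li & Guo (2019) identified the weakest qualifications for M-stationarity and for Bouligand (B-) stationarity, both of which involve the tangent cone, and gave verifiable sufficient conditions for them. They showed that B-stationarity is strictly stronger than M-stationarity. They also observed that local minimizers are already B-stationary under the no nonzero abnormal multiplier constraint qualification (MPSC NNAMCQ).

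This stronger conclusion is hard to use. If both factors vanish for $k$ indices, B-stationarity consists of $2^k$ Karush-Kuhn-Tucker (KKT) systems, one for each branch of the feasible set. Pang & Fukushima (1999) gave conditions that reduce the number of branches for complementarity constraints. Gfrerer (2014) obtained a dual characterization for disjunctive programs, with a multiplier for each critical direction. Benko & Gfrerer (2017) estimated the regular normal cone by means of two branches. Liang & Ye (2021) developed the resulting Q-stationarity for MPSC, and they and Chen et al. (2024) gave sufficient conditions for S-stationarity. Recent methods that aim at B-stationary points for complementarity constraints solve mixed-integer subproblems (Nurkanović & Leyffer, 2025) or choose branches at random (Hu et al., 2026). A fast exact test is known when the constraints are separable (Kirches et al., 2022).

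We ask whether the B-stationarity obtained by Li & Guo has a form with a single multiplier, and whether it can be tested quickly when MPSC LICQ fails. The answer rests on a feature of switching constraints: a branch selects one vector from each biactive pair and imposes no sign on it. Branches are therefore transversals in a linear matroid. This leads to a set of biactive indices, the *core*, and to the following results.

- Under MPSC NNAMCQ and without active inequalities, a point is B-stationary iff it has a multiplier vanishing at the biactive indices outside the core (Theorem 3.1). Gaussian elimination and one graph search decide this (Theorem 3.2). The theorems hold under weaker hypotheses, which allow some active inequalities and include MPSC LICQ.
- Neither hypothesis of this test can simply be dropped unless P = NP (Theorem 3.3).
- MPSC LICQ requires any $j\ge1$ biactive pairs to contribute $2j$ new dimensions. We show that $j+1$ suffice for S-stationarity of local minimizers and $j$ for M-stationarity, provided the other active gradients are independent (Theorem 4.1).
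- We find the weakest qualifications that use only values and gradients at the point, together with their complexity. This is done for M-stationarity in general (Theorem 4.2), and for B- and S-stationarity without active inequalities (Theorem 4.3).

The combinatorial tools are classical: the theorem of Rado (1942), the augmenting paths of matroid intersection (Edmonds, 1970), and the Dulmage-Mendelsohn type decompositions described by Murota (2000). To our knowledge they have not been applied to stationarity for MPSC.

Section 2 fixes notation. Section 3 introduces the core and treats B-stationarity. Section 4 treats constraint qualifications.

## 2 Preliminaries

We consider the problem

$$
\min f(x)\quad\text{s.t.}\quad g_i(x)\le0\ (i\le m),\quad h_j(x)=0\ (j\le p),\quad G_t(x)H_t(x)=0\ (t\le l), \tag{1}
$$

where all functions are continuously differentiable on $\mathbb R^n$. Its feasible set is $\mathcal X$. We fix $x^*\in\mathcal X$ and evaluate gradients at $x^*$ unless stated otherwise. The tangent cone at $x^*$ is $\mathcal T$, and its polar $\widehat{\mathcal N}=\mathcal T^o$ is the regular normal cone.

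Let $\mathcal I^g$ be the set of active inequalities. Let $\mathcal I^G$, $\mathcal I^H$ and $\mathcal B$ be the sets of indices $t$ for which only $G_t$, only $H_t$, or both vanish at $x^*$. The indices in $\mathcal B$ are *biactive*. For $T\subseteq\mathcal B$, define the family (counted with repetitions)

$$
\mathcal A(T):=\{\nabla g_i\}_{i\in\mathcal I^g}\cup\{\nabla h_j\}_{j\le p}\cup\{\nabla G_t\}_{t\in\mathcal I^G\cup T}\cup\{\nabla H_t\}_{t\in\mathcal I^H\cup T}.
$$

Put $V(T):=\operatorname{span}\mathcal A(T)$, $r(T):=\dim V(T)$ and $q:=|\mathcal A(\emptyset)|$. A linear combination of active gradients is *admissible* if the coefficients of the $\nabla g_i$ are nonnegative. The cone of admissible combinations of $\mathcal A(T)$ is denoted by $K(T)$.

A *branch* is a set $\beta\subseteq\mathcal B$. It stands for the nonlinear program in which the switching constraints are replaced by $G_t=0$ for $t\in\mathcal I^G\cup\beta$ and $H_t=0$ for all other $t$. For $t\in\mathcal B$, put $a_t^\beta:=\nabla G_t$ if $t\in\beta$ and $a^\beta_t:=\nabla H_t$ otherwise, and define

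$$
\mathcal A_\beta(T):=\mathcal A(\emptyset)\cup\{a^\beta_t\}_{t\in T},\qquad \mathcal A_\beta:=\mathcal A_\beta(\mathcal B),\qquad V_\beta:=\operatorname{span}\mathcal A_\beta .
$$

Let $\mathcal T_\beta\subseteq\mathcal L_\beta$ be the tangent and linearized cones of the branch. Then $\mathcal T=\bigcup_\beta\mathcal T_\beta$ (Mehlitz, 2020), and the MPSC linearized cone is $\mathcal L=\bigcup_\beta\mathcal L_\beta$. By Farkas' lemma, $\mathcal L_\beta^o$ consists of the admissible combinations of $\mathcal A_\beta$.

A branch is *regular* if $\mathcal A_\beta$ is linearly independent. It satisfies the Mangasarian-Fromovitz constraint qualification (MFCQ) if no nontrivial admissible combination of $\mathcal A_\beta$ vanishes. In either case $\mathcal T_\beta=\mathcal L_\beta$.

MPSC LICQ means that $\mathcal A(\mathcal B)$ is linearly independent. MPSC NNAMCQ means that every branch satisfies MFCQ. If $\mathcal I^g=\emptyset$, this says that every branch is regular.

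We use two known results.

**Proposition 2.1** (Rockafellar & Wets, 1998, Theorem 6.11) *A vector $v$ lies in $\widehat{\mathcal N}$ iff $v=-\nabla f(x^*)$ for a continuously differentiable $f$ that has a local minimum over $\mathcal X$ at $x^*$.*

**Proposition 2.2** (Rado, 1942; Perfect, 1969; Edmonds, 1970) *Let $E_t$, $t\in J$, be finitely many nonempty finite subsets of a vector space. Then*

$$
\max_{e_t\in E_t}\ \dim\operatorname{span}\{e_t:t\in J\}=\min_{T\subseteq J}\Big(\dim\operatorname{span}\bigcup_{t\in T}E_t+|J\setminus T|\Big).
$$

*For rational vectors, a maximizing choice can be computed in polynomial time.*

Applied in $\mathbb R^n/V(\emptyset)$, Proposition 2.2 gives

$$
\varrho:=\max_\beta\dim V_\beta=\min_{T\subseteq\mathcal B}\big(r(T)+|\mathcal B\setminus T|\big). \tag{2}
$$

Branches with $\dim V_\beta=\varrho$ are called *maximal*. In all complexity statements, the input consists of the index sets and the gradients at $x^*$, given exactly as rational vectors.

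## 3 Stationarities

We first recall the usual concepts in the notation of Section 2.

**Definition 3.1** The point $x^*$ is *B-*, *M-*, *W-* or *S-stationary* iff $-\nabla f$ lies in

$$
\mathcal L^o=\bigcap_\beta\mathcal L_\beta^o,\qquad \bigcup_\beta\mathcal L_\beta^o,\qquad K(\mathcal B),\qquad K(\emptyset),
$$

respectively. The coefficients of an admissible combination equal to $-\nabla f$ form a *multiplier*. Those of $\nabla G_t$ and $\nabla H_t$ are written $\mu_t$ and $\nu_t$. An *M-multiplier* is one with $\mu_t\nu_t=0$ for all $t\in\mathcal B$.

The function $r$ is submodular, since $V(S\cup T)=V(S)+V(T)$ and $V(S\cap T)\subseteq V(S)\cap V(T)$. Hence the union of two minimizers in (2) is again a minimizer.

**Definition 3.2** The *core* $\mathcal C$ is the largest minimizer in (2). It is *regular* iff $\mathcal A_\beta(\mathcal C)$ is linearly independent for every branch $\beta$. The point $x^*$ is *core stationary* iff $-\nabla f\in K(\mathcal C)$, that is, iff it has a multiplier with $\mu_t=\nu_t=0$ for all $t\in\mathcal B\setminus\mathcal C$.

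The core does not depend on $f$. If all branches are regular, then so is the core.

**Lemma 3.1** *The following statements hold.*

*(i) If $\beta$ is maximal, then $\mathcal A_\beta(\mathcal C)$ spans $V(\mathcal C)$, and the vectors $a_t^\beta$, $t\in\mathcal B\setminus\mathcal C$, are linearly independent modulo $V(\mathcal C)$.*

*(ii) The intersection of the spaces $V_\beta$ over all maximal branches is $V(\mathcal C)$.*

*(iii) A regular branch exists iff $r(T)\ge q+|T|$ for all $T\subseteq\mathcal B$. In that case the maximal branches are the regular ones, and $\mathcal C$ is the largest set with $r(T)=q+|T|$.*

*(iv) If the core is regular, then every branch that agrees with a maximal branch outside $\mathcal C$ is regular, and every $\mathcal A_\beta(\mathcal C)$ is a basis of $V(\mathcal C)$.*

*Proof* (i) For maximal $\beta$,

$$
\varrho=\dim V_\beta\le\dim\operatorname{span}\mathcal A_\beta(\mathcal C)+|\mathcal B\setminus\mathcal C|\le r(\mathcal C)+|\mathcal B\setminus\mathcal C|=\varrho .
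$$

Both inequalities are therefore equalities, which is the claim.

(ii) By (i), the intersection contains $V(\mathcal C)$. Conversely, let $v$ lie in the intersection. Then $\dim(V_\beta+\mathbb Rv)\le\varrho$ for *every* branch, because $\dim V_\beta\le\varrho-1$ when $\beta$ is not maximal. Apply (2) with $v$ appended to $\mathcal A(\emptyset)$. This gives a set $T$ with

$$
\dim(V(T)+\mathbb Rv)+|\mathcal B\setminus T|\le\varrho\le r(T)+|\mathcal B\setminus T| .
$$

Thus $v\in V(T)$, and $T$ is a minimizer in (2). Hence $T\subseteq\mathcal C$ and $v\in V(\mathcal C)$.

(iii) Each family $\mathcal A_\beta$ has $q+|\mathcal B|$ members. So a regular branch exists iff $\varrho=q+|\mathcal B|$, and the assertions follow from (2).

(iv) Let $\gamma$ agree with a maximal branch outside $\mathcal C$. The family $\mathcal A_\gamma(\mathcal C)$ is independent and lies in $V(\mathcal C)$. By (i), the remaining members of $\mathcal A_\gamma$ are independent modulo $V(\mathcal C)$. So $\gamma$ is regular. Now (iii) gives $r(\mathcal C)=q+|\mathcal C|$, which is the size of each $\mathcal A_\beta(\mathcal C)$. □

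**Proposition 3.1** *Suppose that $\mathcal T_\beta=\mathcal L_\beta$ for every maximal branch. Then, for every maximal $\beta$, each $v\in\widehat{\mathcal N}$ is an admissible combination of $\mathcal A_\beta(\mathcal C)$.*

*Proof* We have $v\in\mathcal L_\beta^o\subseteq V_\beta$ for all maximal $\beta$, so $v\in V(\mathcal C)$ by Lemma 3.1(ii). Write $v$ as an admissible combination of $\mathcal A_\beta$ and reduce modulo $V(\mathcal C)$. By Lemma 3.1(i), the coefficients of $a_t^\beta$ vanish for $t\notin\mathcal C$. □

### 3.1 Necessary and sufficient conditions for B-stationarity

Active inequalities enter through the following condition, which is void if $\mathcal I^g=\emptyset$.

**(U)** In every vanishing linear combination of $\mathcal A(\mathcal C)$, the coefficients of the $\nabla g_i$ are zero.

**Theorem 3.1** *Suppose that the core is regular.*

*(i) We have $\widehat{\mathcal N}=\mathcal L^o\subseteq K(\mathcal C)$, and $\widehat{\mathcal N}$ spans $V(\mathcal C)$. In particular, $x^*$ is S-stationary for every objective that it minimizes locally iff $\mathcal C=\emptyset$.*

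*(ii) If (U) also holds, then*

$$
\widehat{\mathcal N}=\mathcal L^o=K(\mathcal C), \tag{3}
$$

*so B-stationarity and core stationarity are equivalent. This applies whenever MPSC NNAMCQ holds and no inequality is active.*

*Proof* (i) Since $\mathcal T\subseteq\mathcal L$, we have $\mathcal L^o\subseteq\widehat{\mathcal N}$. By Lemma 3.1(iii) and (iv), all maximal branches are regular, so Proposition 3.1 applies. Let $v\in\widehat{\mathcal N}$ and let $\beta$ be any branch. Choose $\gamma$ to agree with $\beta$ on $\mathcal C$ and with a maximal branch elsewhere. Then $\gamma$ is regular, and $v$ is an admissible combination of $\mathcal A_\gamma(\mathcal C)=\mathcal A_\beta(\mathcal C)$. Hence $v\in\mathcal L_\beta^o\cap K(\mathcal C)$, which proves $\widehat{\mathcal N}=\mathcal L^o\subseteq K(\mathcal C)$.

Next let $v\in V(\mathcal C)$ and put $w:=\sum_{i\in\mathcal I^g}\nabla g_i\in\mathcal L^o$. Every $\mathcal A_\beta(\mathcal C)$ is a basis of $V(\mathcal C)$. So $v+cw\in\mathcal L^o_\beta$ for all $\beta$ once $c$ is large, and $\widehat{\mathcal N}$ spans $V(\mathcal C)$. Since $r(\mathcal C)=q+|\mathcal C|$ and $r(\emptyset)=q$, the inclusion $\widehat{\mathcal N}\subseteq K(\emptyset)$ holds iff $\mathcal C=\emptyset$. Now use Proposition 2.1.

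(ii) Let $v\in K(\mathcal C)$ and let $\beta$ be any branch. Expand $v$ in the basis $\mathcal A_\beta(\mathcal C)$. By (U), the coefficients of the $\nabla g_i$ equal those in the given admissible representation of $v$. They are therefore nonnegative, and $v\in\mathcal L_\beta^o$. □

Under MPSC LICQ the core is empty and (U) holds, so (3) reduces to the known identity $\widehat{\mathcal N}=K(\emptyset)$. The next example shows that no estimate built from a bounded number of branches can replace (3).

*Example 3.1* In the variables $(z,x_0,\dots,x_k)$, with $k\ge1$, consider the constraints

$$
z(z+x_0^2)=0,\qquad x_t(x_t-x_0)=0\quad(t=1,\dots,k)
$$

at the origin. Give the first constraint the index $0$. All branches are regular. We have $r(\{0\})=1$, and $r(T)=|T|+1$ for every other nonempty $T$. So $\mathcal C=\{0\}$, and $\widehat{\mathcal N}$ is the $z$-axis, while $K(\emptyset)=\{0\}$.

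Each $\mathcal L_\beta^o$ is a hyperplane in $\mathbb R^{k+2}$. The intersection of any $k$ of them has dimension at least two and is thus larger than $\widehat{\mathcal N}$. For $k\ge2$, this applies to the two complementary branches used by Q-stationarity for a given partition.

We now turn (3) into an algorithm.

**Theorem 3.2** *Suppose that a regular branch exists. In polynomial time one can compute the core and find either*

*(a) a direction $d\in\mathcal T$ with $\nabla f^\top d<0$, or*

*(b) an M-multiplier with $\mu_t=\nu_t=0$ for all $t\in\mathcal B\setminus\mathcal C$.*

*If the core is regular and (U) holds, this decides whether $x^*$ is B-stationary. Once one regular branch is known, only Gaussian elimination and one graph search are needed.*

*Proof* Find a regular branch $\beta$ by Proposition 2.2. Write $a_t:=a_t^\beta$, and let $b_t$ be the other gradient of the pair $t$. Call $t$ *free* if $b_t\notin V_\beta$. If $t$ is not free, expand $b_t$ in the basis $\mathcal A_\beta$, and draw an arc $t\to s$ whenever $a_s$ has a nonzero coefficient.

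The space $V(T)$ contains the $q+|T|$ independent vectors of $\mathcal A_\beta(T)$. Hence $r(T)=q+|T|$ iff $T$ contains no free index and no arc leaves $T$. By Lemma 3.1(iii),

$$
\mathcal C=\{t\in\mathcal B:\ \text{no free index can be reached from } t\}, \tag{4}
$$

where paths of length zero are allowed.

If $\nabla f\notin V_\beta$, choose $d$ orthogonal to $V_\beta$ with $\nabla f^\top d=-1$. Otherwise expand $-\nabla f$ in $\mathcal A_\beta$. If some $\nabla g_i$ has a negative coefficient, choose $d$ with $\nabla g_i^\top d=-1$ and orthogonal to the other members of $\mathcal A_\beta$. In both cases $d\in\mathcal L_\beta=\mathcal T_\beta$ and $\nabla f^\top d<0$, which is (a).

In the remaining case the expansion is an M-multiplier. Let $S$ be the set of $t\in\mathcal B$ for which $a_t$ has a nonzero coefficient. If $S\subseteq\mathcal C$, we have (b). Otherwise, by (4), there is a path from $S$ to a free index. Take a shortest one, $t_1\to\dots\to t_k$. Let $\gamma$ be the branch obtained from $\beta$ by switching the choice at $t_1,\dots,t_k$.

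We claim that $\nabla f$ and $\mathcal A_\gamma$ together are linearly independent. Work modulo the span of the members of $\mathcal A_\beta$ other than $a_{t_1},\dots,a_{t_k}$. In this quotient the vectors

$$
a_{t_1},\ \dots,\ a_{t_k},\ b_{t_k}
$$

are independent, since $t_k$ is free. Because the path is shortest, two facts hold in the quotient:

- $\nabla f$ is a nonzero multiple of $a_{t_1}$;
- for $i<k$, the vector $b_{t_i}$ is a combination of $a_{t_1},\dots,a_{t_{i+1}}$ in which $a_{t_{i+1}}$ has a nonzero coefficient.

So $\nabla f,b_{t_1},\dots,b_{t_k}$ arise from the displayed vectors by an invertible triangular transformation. This proves the claim.

It follows that $\gamma$ is regular and that there is a $d$ orthogonal to $V_\gamma$ with $\nabla f^\top d=-1$. Then $d\in\mathcal L_\gamma=\mathcal T_\gamma$, which is (a).

Outcome (a) excludes B-stationarity. Under the additional hypotheses, outcome (b) implies it by (3). □

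When all branches are regular, any branch can serve as the starting point, and no matroid intersection is needed. The algorithm does not check that the core is regular. By the next theorem, that check is hard, and so is the test itself once either hypothesis is removed. The reductions use PARTITION and MAX-CUT (Garey & Johnson, 1979). Poljak & Rohn (1993) used MAX-CUT in a related way for interval matrices.

**Theorem 3.3** *For problems in which $f,g_i,h_j,G_t,H_t$ are linear, deciding B-stationarity is coNP-hard in each of the following cases:*

*(i) there is no inequality constraint, and a regular branch exists;*

*(ii) there is one inequality constraint, and all branches are regular.*

*In case (i), it is also coNP-hard to decide whether MPSC NNAMCQ holds, and whether the core is regular.*

*Proof* (i) Given positive integers $w_1,\dots,w_l$, consider at the origin

$$
\min x_0\quad\text{s.t.}\quad \sum_{t=1}^lw_tx_t=0,\qquad (x_t-x_0)(x_t+x_0)=0\quad(t\le l). \tag{5}
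$$

A branch is a sign vector $\sigma\in\{\pm1\}^l$ and imposes $x_t=\sigma_tx_0$. If $\sum_tw_t\sigma_t\ne0$, the branch is regular and $\mathcal L_\beta=\{0\}$. Otherwise it is not regular, and $\mathcal L_\beta$ is a line on which $x_0$ is not constant.

The branch $\sigma=(1,\dots,1)$ is regular. Moreover $r(\mathcal B)=l+1=q+|\mathcal B|$, so $\mathcal C=\mathcal B$. Thus B-stationarity, MPSC NNAMCQ and regularity of the core each hold iff the $w_t$ cannot be split into two parts with equal sums.

(ii) Given a graph and an integer $k$, take a variable $x_0$, a variable $x_i$ for each vertex, and a variable $y_e$ for each edge $e=ij$. Consider at the origin

$$
\begin{aligned}
\min\ &(2k-1)x_0-\sum_ey_e\\
\text{s.t. }&-x_0\le0,\qquad (x_i-x_0)(x_i+x_0)=0,\qquad (y_e-x_i+x_j)(y_e+x_i-x_j)=0 .
\end{aligned} \tag{6}
$$

Each family $\mathcal A_\beta$ is triangular in the order $x_0,(x_i),(y_e)$, so all branches are regular. The cone $\mathcal L_\beta$ is the ray through a point with $x_0=1$, $x_i=\sigma_i\in\{\pm1\}$ and $y_e=\pm(\sigma_i-\sigma_j)$, and all choices of signs occur. The largest value of $\sum_ey_e$ at these points is twice the size of a maximum cut. So the origin is B-stationary iff there is no cut with at least $k$ edges. □

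## 4 Constraint Qualifications

Li & Guo (2019) showed that the weakest qualification for B-stationarity is $\widehat{\mathcal N}=\mathcal L^o$ (MPSC GCQ). The weakest for M-stationarity is $\widehat{\mathcal N}\subseteq\bigcup_\beta\mathcal L_\beta^o$ (MPSC MCQ). Each of their verifiable qualifications implies MPSC quasi-normality or the relaxed constant positive linear dependence condition (MPSC RCPLD). We first give new sufficient conditions and then show in what sense they are best possible.

### 4.1 New verifiable constraint qualifications

Let $\varrho(x)$ be defined as in (2), with the index sets of $x^*$ but with the gradients evaluated at $x$.

**Definition 4.1** (a) The *MPSC Hall condition* holds iff $r(T)\ge q+|T|$ for all $T\subseteq\mathcal B$.

(b) The *MPSC strict Hall condition* holds iff $r(\emptyset)=q$ and $r(T)\ge q+|T|+1$ for all nonempty $T\subseteq\mathcal B$.

(c) For $\mathcal I^g=\emptyset$, the *MPSC constant maximal rank condition* (MPSC CMRC) holds iff $\varrho(x)$ is constant near $x^*$.

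For comparison, MPSC LICQ says that $r(T)=q+2|T|$ for all $T$. By Lemma 3.1(iii), condition (a) says that some branch is regular, and (b) says that in addition $\mathcal C=\emptyset$. Both can therefore be checked in polynomial time, by Proposition 2.2 and (4).

Condition (c) involves a single rank function. For polynomial constraints, the largest value of $\varrho(\cdot)$ is attained outside the zero set of one nonzero minor. So (c) holds iff $\varrho(x^*)$ equals this value. For bounded degree, evaluating $\varrho$ at a random point gives a randomized polynomial-time test (Schwartz, 1980).

**Theorem 4.1** *Let $x^*$ be a local minimizer of (1).*

*(i) Under the MPSC Hall condition, $x^*$ has an M-multiplier with $\mu_t=\nu_t=0$ for all $t\in\mathcal B\setminus\mathcal C$.*

*(ii) Under the MPSC strict Hall condition, $x^*$ is S-stationary.*

*(iii) If $\mathcal I^g=\emptyset$, the conclusion of (i) also holds under MPSC CMRC. This condition follows from the MPSC Hall condition, and it also follows from MPSC RCPLD.*

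*Proof* Under the Hall condition all maximal branches are regular. So (i) follows from Propositions 2.1 and 3.1, and (ii) is the case $\mathcal C=\emptyset$.

For (iii), let $\beta$ be maximal. Near $x^*$, the rank of $\mathcal A_\beta$ is at least $\varrho$ by lower semicontinuity and at most $\varrho(x)=\varrho$. The constant rank theorem gives $\mathcal T_\beta=\mathcal L_\beta$, and Proposition 3.1 applies. The Hall condition implies CMRC because a regular branch keeps the largest possible rank near $x^*$.

It remains to treat RCPLD. Fix a basis $\mathcal G\subseteq\mathcal A(\emptyset)$ of $V(\emptyset)$. For $\mathcal I^g=\emptyset$, Definition 4.2(d) of Li & Guo (2019) has two consequences near $x^*$. First, $\mathcal G$ continues to span the members of $\mathcal A(\emptyset)$. Second, if $\mathcal G$ together with some of the $a_t^\beta$ is linearly dependent at $x^*$, it remains so.

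Given $\beta$, extend $\mathcal G$ to a basis of $V_\beta$ by vectors $a_t^\beta$. Near $x^*$ this family stays independent, and adding any further $a_s^\beta$ makes it dependent. So every branch has constant rank, and $\varrho(\cdot)$ is constant. □

*Example 4.1* Consider, at the origin of $\mathbb R^3$,

$$
(G_1,H_1)=(x_1,\ x_2),\qquad (G_2,H_2)=(x_2+x_1^2+x_3^2,\ x_3).
$$

Here $q=0$, $r(\{1\})=r(\{2\})=2$ and $r(\{1,2\})=3$. The strict Hall condition holds, so the origin is S-stationary for every objective that it minimizes locally.

The branch $H_1=G_2=0$ does not have constant rank, so MPSC RCPLD fails. The vanishing combination with $\nu_1=-1$ and $\mu_2=1$ satisfies $\nu_1H_1>0$ and $\mu_2G_2>0$ at the points $(s,-s^2/2,0)$, $s\neq0$. So MPSC quasi-normality fails as well. Even $\mathcal T=\mathcal L$ fails: $\mathcal T$ is the union of the coordinate axes, while $(1,0,1)\in\mathcal L$.

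### 4.2 The weakest constraint qualifications determined by gradients

Let $F$ be the vector of all functions $g_i,h_j,G_t,H_t$, and let $\nabla F$ be its transposed Jacobian.

**Definition 4.2** A *realization* is a continuously differentiable constraint system with the same $F(x^*)$ and $\nabla F(x^*)$. The gradients *guarantee* M-, B- or S-stationarity iff, for every realization, $x^*$ has this property for every objective that it minimizes locally.

A qualification that depends only on $F(x^*)$ and $\nabla F(x^*)$ must work for all realizations. Definition 4.2 therefore describes the weakest such qualification. The next lemma shows that one realization is worst for all branches at once. It uses the familiar device of adding multiples of $\|x-x^*\|^2$ to the constraints.

**Lemma 4.1** *Let $\mathcal N^*$ be the intersection of the cones $\mathcal L^o_\beta$ over the branches satisfying MFCQ, with $\mathcal N^*:=\mathbb R^n$ if there is none. Every realization has $\widehat{\mathcal N}\subseteq\mathcal N^*$. Equality holds for a realization by polynomials of degree at most two.*

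*Proof* The inclusion holds because $\mathcal T_\beta=\mathcal L_\beta$ under MFCQ.

For each branch $\beta$ violating MFCQ, choose $\eta^\beta\ne0$ with $\nabla F(x^*)\eta^\beta=0$, supported on the active constraints of the branch and with nonnegative $g$-components. Choose a vector $\omega$ with $\omega^\top\eta^\beta\neq0$ for all these $\beta$.

Add a large constant to all $g$-components of $\omega$. Then $\omega^\top\eta^\beta>0$ whenever $\eta^\beta$ has a nonzero $g$-component, and the other products are unchanged. For those other branches we may replace $\eta^\beta$ by $-\eta^\beta$. So we can assume that all the products are positive. Put

$$
\widetilde F(x):=F(x^*)+\nabla F(x^*)^\top(x-x^*)+\|x-x^*\|^2\,\omega .
$$

If $x$ is feasible for such a branch $\beta$ of this realization, then

$$
0\ge(\eta^\beta)^\top\widetilde F(x)=\omega^\top\eta^\beta\,\|x-x^*\|^2 ,
$$

so $x=x^*$. Only the branches satisfying MFCQ contribute nonzero tangent vectors, and hence $\widehat{\mathcal N}=\mathcal N^*$. □

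By Proposition 2.1, the gradients guarantee a stationarity concept iff $\mathcal N^*$ is contained in the corresponding set of Definition 3.1.

**Theorem 4.2** *The gradients guarantee M-stationarity iff some branch satisfies MFCQ or has $\mathcal L_\beta=\{0\}$. This is decidable in polynomial time if at most one inequality is active. It is NP-complete in general, and already with two active inequalities.*

*Proof* If $\beta$ is such a branch, then $\mathcal N^*\subseteq\mathcal L_\beta^o$.

Suppose that there is no such branch. Then $\mathcal N^*=\mathbb R^n$. Choose $0\ne d^\beta\in\mathcal L_\beta$ for each $\beta$, and a vector $u$ with $u^\top d^\beta\ne0$ for all $\beta$. If $d^\beta$ is orthogonal to all active $\nabla g_i$, then $-d^\beta\in\mathcal L_\beta$, so we may assume $u^\top d^\beta>0$. For large $c$, the vector

$$
v:=u-c\sum_{i\in\mathcal I^g}\nabla g_i
$$

satisfies $v^\top d^\beta>0$ for every $\beta$. Hence $v\in\mathcal N^*\setminus\bigcup_\beta\mathcal L_\beta^o$, which proves the characterization.

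Let $|\mathcal I^g|\le1$. Any vanishing combination becomes admissible after a possible change of sign, so MFCQ for a branch is the same as regularity. Also, $\mathcal L_\beta=\{0\}$ iff the equality gradients of the branch span $\mathbb R^n$, because a nonzero subspace contains a nonzero point of every half-space through the origin. Proposition 2.2 decides whether either kind of branch exists.

In general the problem is in NP, since a given branch can be checked by linear programming. For hardness, take the constraints of (6), add the inequality $(2k-1)x_0-\sum_ey_e\le0$, and add a variable that occurs in no constraint. Because of this variable, no $\mathcal L_\beta$ equals $\{0\}$. The equality gradients of every branch are independent. So a branch satisfies MFCQ iff its equations have a solution at which both inequalities are strict. Such a branch exists iff the graph has a cut with at least $k$ edges. □

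**Theorem 4.3** *Suppose that no inequality is active. Then $\mathcal N^*=V(\mathcal C)$ if the MPSC Hall condition holds, and $\mathcal N^*=\mathbb R^n$ otherwise. The gradients guarantee*

*(i) M-stationarity iff the MPSC Hall condition holds or $\varrho=n$;*

*(ii) B-stationarity iff the core is regular or $V_\beta=\mathbb R^n$ for every branch;*

*(iii) S-stationarity iff the MPSC strict Hall condition holds or $r(\emptyset)=n$.*

*Conditions (i) and (iii) are decidable in polynomial time, whereas (ii) is coNP-complete.*

*Proof* Now $\mathcal L_\beta^o=V_\beta$, and MFCQ for a branch means regularity. The formula for $\mathcal N^*$ follows from Lemma 3.1(ii) and (iii). Statement (i) is Theorem 4.2.

The second alternatives in (ii) and (iii) say that $\mathcal L^o=\mathbb R^n$ and $K(\emptyset)=\mathbb R^n$, respectively. They are always sufficient, and they are necessary when the Hall condition fails. The first alternatives are sufficient by Theorems 3.1 and 4.1.

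Assume now that the Hall condition holds, so that $\mathcal N^*=V(\mathcal C)$ has dimension $q+|\mathcal C|$. If $\mathcal N^*\subseteq V(\emptyset)$, then $\mathcal C=\emptyset$. This completes (iii).

For (ii), suppose that some $\mathcal A_\beta(\mathcal C)$ is dependent. Let $\gamma$ agree with $\beta$ on $\mathcal C$ and with a maximal branch elsewhere. By Lemma 3.1(i),

$$
V_\gamma\cap V(\mathcal C)=\operatorname{span}\mathcal A_\beta(\mathcal C),
$$

and this space has dimension less than $q+|\mathcal C|$. So $\mathcal N^*\not\subseteq V_\gamma$, and B-stationarity is not guaranteed.

Conditions (i) and (iii) are decided by Proposition 2.2 and (4). Failure of (ii) is certified by a branch of rank less than $n$ together with, if the Hall condition holds, a branch for which $\mathcal A_\beta(\mathcal C)$ is dependent. So (ii) is in coNP. For the constraints of (5), both alternatives in (ii) say that no equal split exists, which gives hardness. □

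In particular, under the Hall condition and without active inequalities, core stationarity is the strongest necessary optimality condition that can be stated in terms of values and gradients at $x^*$. With active inequalities, Lemma 4.1 still determines which gradients guarantee B- or S-stationarity. In that case we have only sufficient rank conditions, given by Theorems 3.1 and 4.1.

Fig. 1 collects the implications. The bottom row lists what holds at local minimizers.

$$
\begin{array}{ccccccc}
&&&&\text{MPSC NNAMCQ}&&\\
&&&&\Downarrow{\scriptstyle *}&&\\
\text{MPSC LICQ}&\Rightarrow&\text{strict Hall}&\Rightarrow&\text{regular core}&\Rightarrow&\text{Hall}\\
&&\Downarrow&&\Downarrow&&\Downarrow\\
&&\text{S-stationarity}&\Rightarrow&\text{B-stationarity}&\Rightarrow&\text{M-stationarity}
\end{array}
$$

$$
\text{Hall or MPSC RCPLD}\ \overset{*}{\Rightarrow}\ \text{MPSC CMRC}\ \overset{*}{\Rightarrow}\ \text{MPSC MCQ}
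$$

**Fig. 1** Implications among the qualifications. Starred arrows assume that no inequality is active.
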